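# Finite convergence of ideal-sparse moment relaxations for every completely positive tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Bai proved that the ideal-sparse moment hierarchy for completely positive tensor decomposition converges asymptotically, and that it converges finitely if the dense hierarchy does. We show that this hypothesis is unnecessary when the objective is built by interpolation from perturbed instances. With probability one, the same relaxations then decompose any completely positive tensor in finitely many steps, including tensors on the boundary of the cone. We also study a fixed objective. Generic atoms supported on maximal cliques are recovered at a finite level whenever they form the unique solution of the moment problem. A generic objective of even degree at least $2m+2$ gives finite convergence for all tensors of order $m$ and clique number at most $\omega$ exactly when $\omega\le2$ or $(\omega,m)=(3,2)$. In the latter case the dense hierarchy can fail.

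**Key words.** Completely positive tensor, moment problem, ideal-sparsity, finite convergence, semidefinite programming

**MSC codes.** 15A69, 44A60, 90C22, 14P10

## 1. Introduction

Fix integers $m\ge2$ and $n\ge1$, and write $S^m(\mathbb R^n)$ for the space of real symmetric tensors of order $m$ and dimension $n$. A tensor $\mathcal A\in S^m(\mathbb R^n)$ is *completely positive* if
$$\mathcal A=v_1^{\otimes m}+\dots+v_r^{\otimes m}$$
for some nonnegative vectors $v_i$. The decomposition problem asks for such vectors, or for a certificate that none exist.

Nie [17] solved truncated moment problems by minimizing a random sum of squares over a hierarchy of semidefinite relaxations. A representing measure is extracted when an optimizer is flat. Fan and Zhou [7] applied the method to completely positive tensors, and Nie et al. [19] gave a dehomogenized version. These algorithms refute every tensor that is not completely positive, but their termination on completely positive tensors is conditional.

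Huang, Nie and Yuan [11] proved finite convergence when the dual problem has a maximizer satisfying second order optimality conditions. Halaseh et al. [9] established dual attainment in the relative interior of the moment cone. For copositivity, Nie, Yang and Zhang [20] found a semidefinite algorithm that always terminates. Complete positivity is decidable by quantifier elimination [1]; see [22] for recent exact algorithms for nonnegative decompositions. Our subject is what the moment relaxations can do.

Korda et al. [13] introduced ideal-sparsity, which replaces one measure by several measures on the maximal cliques of a graph. Huang and Bai [12] extended it to tensors. Their convergence theorem [12, section 4] gives flat accumulation points for a generic objective. It gives a flat optimizer at a finite level if the dense hierarchy converges finitely.

We strengthen this theorem in three ways.

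1. We construct objectives for which every optimizer at a high level is flat, for *every* completely positive tensor (Theorem 3.3). Each semidefinite program in the construction is an ideal-sparse relaxation on the original cliques.
2. For any fixed objective, we prove finite convergence when the unique optimal measure has generic atoms supported on maximal cliques (Theorem 4.2). There is no bound on the number of atoms.
3. We determine the orders and clique numbers for which a generic fixed objective always suffices (Theorem 4.3). Outside this range, a guarantee for all tensors requires a different choice of objective.

The first result perturbs the problem and takes a limit along an algebraic curve. Henrion, Naldi and Safey El Din [10] used this idea in a symbolic algorithm for degenerate semidefinite programs. Here the curve is interpolated from flat optimizers. The second result is modeled on the theorem of Gortler and Thurston [8] on universal rigidity. The third uses facial reduction [5], in the form that defines the core variety [2].

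Section 2 recalls the relaxations and gives a termination criterion. Section 3 constructs the objective, and section 4 treats a fixed objective. Section 5 contains the examples that prove sharpness, and section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Let $\mathbb R[x]_d$ be the polynomials of degree at most $d$, let $\Sigma_d$ be the sums of squares among them, and let $H_m$ be the forms of degree $m$. The pairing $\langle P,\mathcal A\rangle$ on $H_m\times S^m(\mathbb R^n)$ is defined by $\langle P,v^{\otimes m}\rangle=P(v)$. For $V\subseteq[n]$, $\mathbb R^V$ is the coordinate subspace and $f|_V$ is the restriction of $f$ to it. We write $\mathbf e_j$ for the unit vectors, $I(Z)$ for the vanishing ideal of $Z$, and $\operatorname{ri}$ for relative interior.

*Generic* means outside a semialgebraic subset of smaller dimension. We use standard facts on semialgebraic sets from [3]. Measures are finite and nonnegative. By Carathéodory's theorem, the integrals of $q$ continuous functions on a compact set can be matched by a measure with at most $q$ atoms.

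Let $\phi$ be a finite, convex, positively homogeneous function on a convex cone of tensors. At each relative interior point $\mathcal A$ it has a *supporting form*: some $P\in H_m$ satisfies $\langle P,\cdot\rangle\le\phi$, with equality at $\mathcal A$.

### 2.2. Ideal-sparse moment relaxations

The *maximal cliques* $V_1,\dots,V_p$ of $\mathcal A$ are the maximal subsets of $[n]$ that contain the index set of no zero entry. The *clique number* is $\max_k|V_k|$. We exclude the trivial case in which all diagonal entries vanish. Put
$$K_k=\{x\in\mathbb R^{V_k}:x\ge0,\ \|x\|=1\},\qquad X=K_1\cup\dots\cup K_p.$$
The cliques stay fixed when the tensor is perturbed.

A measure $\mu$ on $X$ *represents* $\mathcal A$ if $\mathcal A=\int x^{\otimes m}d\mu$. For closed $Z\subseteq X$, let $C(Z)$ be the closed convex cone of tensors represented on $Z$. The tensor $\mathcal A$ is completely positive if and only if $\mathcal A\in C(X)$ [12]. The moment problem is
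$$\operatorname{val}(\mathcal A,F)=\min\Big\{\int F\,d\mu:\ \mu\text{ represents }\mathcal A\Big\}.\tag{2.1}$$

In the variables indexed by $V_k$, define
$$Q_{k,t}=\Sigma_{2t}+\sum_{j\in V_k}x_j\Sigma_{2t-2}+(\|x\|^2-1)\mathbb R[x]_{2t-2},\qquad Q_k=\bigcup_tQ_{k,t}.$$
Let $L_k$ be a linear functional on the polynomials of degree at most $2t$ in these variables. We abbreviate $L_k(f)=L_k(f|_{V_k})$ and $L(f)=\sum_kL_k(f)$. For $t\ge t_0=\lceil\max(m,\deg F)/2\rceil$, the relaxation of [12] is
$$\xi_t(\mathcal A,F)=\min\{L(F):\ L(P)=\langle P,\mathcal A\rangle\ (P\in H_m),\ \ L_k\ge0\text{ on }Q_{k,t}\ (k\in[p])\}.\tag{2.2}$$
Clearly $\xi_t\le\operatorname{val}$. The dense relaxation is obtained by taking $p=1$ and $V_1=[n]$.

Let $\rho\in H_m$ be $\|x\|^m$ for even $m$ and $\|x\|^{m-1}\sum_jx_j$ for odd $m$. On the unit sphere,
$$\sum_jx_j-1=\tfrac12\sum_jx_j\|x-\mathbf e_j\|^2,$$
so $\rho|_{V_k}-1\in Q_{k,t}$. Hence $\rho\ge1$ on $X$, and $\langle\rho,\mathcal A\rangle$ bounds both $L(1)$ and the mass of any representing measure. Since $L_k(\|x\|^{2i})=L_k(1)$ for $i\le t$, the feasible set of (2.2) is compact.

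A feasible point is *flat* if, for each $k$, the moment matrices satisfy
$$\operatorname{rank}M_s(L_k)=\operatorname{rank}M_{s-1}(L_k)$$
for some $t_0\le s\le t$. By the theorem of Curto and Fialkow [6], a flat point agrees in degrees up to $2t_0$ with a finitely atomic representing measure. A flat optimizer therefore solves (2.1). We say that the hierarchy *terminates* for $(\mathcal A,F)$ if every optimizer is flat for all large $t$.

### 2.3. A termination criterion

A *cell* of $K_k$ is a set $K_k\cap W$, where either $W=\mathbb R^{V_k}$ and $|V_k|\ge2$, or $W$ is a plane spanned by $K_k\cap W$. We use the following case of Marshall's theorem.

**Theorem 2.1** ([16, Theorem 9.5.3]; see [18, Theorem 2.4]). *Let $f$ be nonnegative on a cell $K_k\cap W$. Suppose that each zero $b$ of $f$ in the cell has a relative neighborhood on which, for some $c>0$,*
$$f(x)\ge c\Big(\|x-b\|^2+\sum_{j:\,b_j=0}x_j\Big).\tag{2.3}$$
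*Then $f|_{V_k}\in Q_k+I(W)$.*

Indeed, near $b$ the cell is cut out of the unit sphere of $W$ by coordinates that belong to a system of local parameters. By (2.3), $f$ has positive derivatives in these coordinates, and a positive definite Hessian on the face where they vanish. This is Marshall's boundary Hessian condition.

The next lemma is a variant of results of Lasserre, Laurent and Rostalski [14].

**Lemma 2.2.**

(i) *Let $B$ be a finite set with Lagrange polynomials $p_b$ $(b\in B)$ of degree less than $s$. Let $\Lambda\in\mathbb R[x]_{2s}^*$ be nonnegative on squares, with $\Lambda(g^2)=0$ for all $g\in I(B)\cap\mathbb R[x]_s$. Then $\Lambda(f)=\sum_b\Lambda(p_b^2)f(b)$ for all $f$, and $\operatorname{rank}M_s(\Lambda)=\operatorname{rank}M_{s-1}(\Lambda)$.*

(ii) *Let $\psi$ be a sum of squares with finitely many zeros on the unit sphere of $\mathbb R^{V_k}$, and fix $s$. For all large $t$, every $L_k\ge0$ on $Q_{k,t}$ with $L_k(\psi)=0$ is flat. It agrees in degrees up to $2s$ with a measure on the zeros of $\psi$ in $K_k$.*

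*Proof.* (i) By Cauchy–Schwarz, $\Lambda(gq)=0$ when $g\in I(B)$ and $g,q\in\mathbb R[x]_s$. Every $f\in\mathbb R[x]_s$ differs from $\sum_bf(b)p_b$ by such a $g$. For $b\ne b'$, choose an affine $\ell$ with $\ell(b)=0$ and $\ell(b')=1$. The identity
$$p_bp_{b'}=(\ell p_b)p_{b'}+p_b\big((1-\ell)p_{b'}\big)$$
gives $\Lambda(p_bp_{b'})=0$. The formula follows for products of two elements of $\mathbb R[x]_s$, hence in general. Both ranks equal the number of nonzero weights.

(ii) Write $\psi|_{V_k}=\sum g_i^2$, and let $B$ be its zero set on the sphere. We may assume $s\ge\max(|B|,t_0)$. For each $g$ in a basis of $I(B)\cap\mathbb R[x]_s$, the real Nullstellensatz gives $l\ge1$ and a sum of squares $\sigma$ with
$$g^{2^l}+\sigma\in(\|x\|^2-1,\,g_1,g_2,\dots).$$
For large $t$, Cauchy–Schwarz shows that $L_k$ annihilates this polynomial. Thus $L_k(g^{2^l})=0$, and repeated use of Cauchy–Schwarz gives $L_k(g^2)=0$. Now (i) applies. If $b_j<0$, then $0\le L_k(x_jp_b^2)=b_jL_k(p_b^2)$ forces the weight at $b$ to vanish. ∎

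**Definition 2.3.** Let $\mathcal A\in C(X)$. A closed semialgebraic set $Z\subseteq X$ *carries* the hierarchy if it supports every representing measure and each $Z_k=Z\cap K_k$ satisfies one of the following.

- (C1) $Z_k$ is a cell $K_k\cap W$. For each $f\in I(W)$, every feasible $L_k$ annihilates $f$ at all large levels.
- (C2) $Z_k$ is finite. For each $s$, at all large levels every feasible $L_k$ agrees in degrees up to $2s$ with a measure on $Z_k$.

The set $X$ carries the hierarchy. For cliques of size one this follows from Lemma 2.2(ii) with $\psi=0$.

**Lemma 2.4.** *Let $Z$ carry the hierarchy. Let $G=\gamma F-P$, where $\gamma\ge0$, $P\in H_m$ and $\langle P,\mathcal A\rangle=\gamma\operatorname{val}(\mathcal A,F)$. Suppose that $G\ge0$ on $Z$, that its zero set $B$ in $Z$ is finite, and that $G$ satisfies (2.3) on $Z$ near each $b\in B$. Then the hierarchy terminates.*

*Proof.* Put $\psi=\prod_{b\in B}\|x-b\|^2$. For small $c>0$, the polynomial $G-c\psi$ is nonnegative on $Z$, has the same zeros, and satisfies (2.3). By Theorem 2.1 and Definition 2.3, $L_k(G-c\psi)\ge0$ for all feasible points at large levels. For an optimizer,
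$$cL(\psi)\le L(G)=\gamma(\xi_t-\operatorname{val})\le0.$$
So every $L_k(\psi)$ is zero, and Lemma 2.2(ii) applies. ∎

## 3. Finite convergence with an interpolated objective

### 3.1. Relative interior points

We begin with an auxiliary result. It combines Lemma 2.4 with generic strict complementarity for semialgebraic convex programs (cf. [4]).

**Proposition 3.1.** *Suppose that $Z$ carries the hierarchy, $\mathcal A\in\operatorname{ri}C(Z)$ and $d\ge2m+2$. For generic $F\in\mathbb R[x]_d$, the hierarchy terminates and (2.1) has a unique optimal measure. This measure has at most $N=\dim H_m$ atoms.*

*Proof.* The representing measures define a compact convex semialgebraic set $E\subset\mathbb R[x]_d^*$, and $\operatorname{val}(\mathcal A,F)=\min_{y\in E}y(F)$. Near a generic $F$, this semialgebraic function is $C^2$ with Hessian of constant rank, and its gradient is the unique minimizer.

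Let $y$ be the minimizer for $F$, and let $\mathcal N$ be the convex cone of objectives minimized at $y$. Near $F$, the set $\mathcal N$ is a fiber of the gradient map, hence a submanifold without boundary. Since $\mathcal N$ is convex, $F\in\operatorname{ri}\mathcal N$.

Choose a finitely atomic optimal measure $\mu$ with the fewest atoms, and let $B$ be its support. The evaluations at $B$ are independent on $H_m$. Otherwise the weights could move in two opposite directions. By optimality the objective would stay constant, and an atom could be removed. Thus $|B|\le N$, and there are Lagrange forms $p_b\in H_m$. Put
$$g=\Big(1-\sum_bp_b\Big)^2+\sum_bp_b^2\Big(\|x-b\|^2+\sum_{j:\,b_j=0}x_j\Big)\in\mathbb R[x]_{2m+2}.$$
On $X$ this polynomial is nonnegative, vanishes exactly on $B$, and satisfies (2.3). In particular $g\in\mathcal N$, so $F-\eta g\in\mathcal N$ for some $\eta>0$. Hence $\mu$ is also optimal for $F-\eta g$.

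Consider the minimum of $\int(F-\eta g)\,d\nu$ over representing measures on $Z$, as a function on $C(Z)$. A supporting form $P$ at $\mathcal A$ satisfies
$$F-P\ge\eta g\ \text{ on }Z,\qquad\langle P,\mathcal A\rangle=\operatorname{val}(\mathcal A,F).$$
So the zero set of $F-P$ in $Z$ is $B$. Every optimal measure is supported on $B$ and therefore equals $\mu$. Lemma 2.4 gives termination. ∎

### 3.2. The interpolation algorithm

Define
$$\mathcal E=\sum_{k=1}^p\ \sum_{\alpha\in\mathbb N^{V_k},\,|\alpha|=m}\alpha^{\otimes m}.$$
A form of degree $m$ that vanishes at all these lattice points vanishes on $X$. Hence $\mathcal E\in\operatorname{ri}C(X)$.

Let $F$ be any polynomial. If only a decomposition is wanted, take $F=0$. Fix $d\ge\max(2m+2,\deg F)$ and $R\in\mathbb R[x]_d$, and put
$$\mathcal A_\varepsilon=\mathcal A+\varepsilon\mathcal E,\qquad F_\varepsilon=F+\varepsilon R.$$

**Algorithm 3.2.** Start with $\mathcal S=\emptyset$ and bivariate polynomials $h_1=\dots=h_n=1$. For $t=\lceil d/2\rceil,\lceil d/2\rceil+1,\dots$, perform the following round.

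1. For $j=1,\dots,t$, solve (2.2) at level $t$ for $(\mathcal A_{1/j},F_{1/j})$. If a flat optimizer is returned, add $(1/j,u)$ to $\mathcal S$ for each of its atoms $u$.
2. For each $i$, keep $h_i$ if $h_i(\varepsilon,u_i)=0$ for all $(\varepsilon,u)\in\mathcal S$. Otherwise replace it by a nonzero polynomial of least total degree with this property.
3. Put $\Psi_t=\sum_{i=1}^nh_i(0,x_i)^2$. Solve (2.2) for $(\mathcal A,\Psi_t)$ at level $\max(t,\frac12\deg\Psi_t)$.

Step 2 is linear algebra. One stops when step 3 is infeasible or returns a flat optimizer. For the analysis we let the rounds continue.

**Theorem 3.3 (Convergence analysis).** *Let $\mathcal A\in S^m(\mathbb R^n)$ and $F$ be arbitrary. For almost every $R\in\mathbb R[x]_d$, and any choices made in the steps, Algorithm 3.2 has the following properties.*

1. *If step 3 is infeasible in some round, then $\mathcal A$ is not completely positive.*
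2. *If $\mathcal A$ is not completely positive, then step 3 is infeasible in all large rounds.*
3. *If $\mathcal A$ is completely positive, then step 3 always has an optimizer and $\Psi_t$ is eventually constant. In all large rounds every optimizer is flat, and so gives a decomposition of $\mathcal A$.*
4. *If $\mathcal A$ is completely positive, then in all large rounds the minimum of $L(F)$ over these optimizers equals $\operatorname{val}(\mathcal A,F)$.*

*Proof.* 1. A decomposition gives a feasible point at every level.

2. Separate $\mathcal A$ from $C(X)$, and add a small multiple of $\rho$ to the separating form. This gives $P\in H_m$ with $P>0$ on $X$ and $\langle P,\mathcal A\rangle<0$. By Putinar's theorem, $P|_{V_k}\in Q_{k,t}$ for all $k$ and large $t$. This rules out a feasible point.

3. Optimizers exist by compactness. For $\varepsilon>0$ we have $\mathcal A_\varepsilon\in\operatorname{ri}C(X)$, and $R\mapsto F_\varepsilon$ is an affine bijection. Hence, for almost every $R$, Proposition 3.1 with $Z=X$ applies to all the pairs $(\mathcal A_{1/j},F_{1/j})$. Let $\mu_j$ be their unique optimal measures. Any atoms extracted for the index $j$ are those of $\mu_j$, and they are extracted in every large round.

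We show that all samples lie on a curve. Let $T_\varepsilon$ be the set of atoms of those optimal measures for $(\mathcal A_\varepsilon,F_\varepsilon)$ that have at most $N$ atoms. Put
$$\Gamma=\{(\varepsilon,u):\ \varepsilon>0,\ u\in T_\varepsilon,\ |T_\varepsilon|\le N\}.$$
Optimality need only be tested against measures with at most $N+1$ atoms, so $\Gamma$ is semialgebraic. Its fibers over $\varepsilon$ are finite, so $\dim\Gamma\le1$. It contains every sample, because $T_{1/j}=\operatorname{supp}\mu_j$. The projection of $\Gamma$ to the $(\varepsilon,u_i)$-plane lies in the zero set of a nonzero polynomial, say of degree $D_i$. Hence $\deg h_i\le D_i$ in all rounds.

Whenever $h_i$ is replaced, the space of polynomials of degree at most $D_i$ that vanish on the projected samples has lost dimension. Thus $h_i$ changes only finitely often, and its final value vanishes on all samples. It is not divisible by $\varepsilon$. Otherwise, at the time it was chosen, $h_i/\varepsilon$ would have been an interpolant of smaller degree. So $h_i(0,\cdot)\ne0$, and the final objective $\Psi$ has finitely many zeros in $\mathbb R^n$.

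The masses of the $\mu_j$ are bounded, so a subsequence converges weakly to a measure $\mu$ representing $\mathcal A$. Passing to the limit in
$$\int\sum_ih_i(1/j,x_i)^2\,d\mu_j=0$$
gives $\int\Psi\,d\mu=0$. Therefore the optimal value in step 3 is eventually zero, and every optimizer has $L_k(\Psi)=0$ for all $k$. Lemma 2.2(ii) proves flatness.

4. Let $\nu$ represent $\mathcal A$ and let $\beta$ represent $\mathcal E$. Then
$$\int F_{1/j}\,d\mu_j\le\int F_{1/j}\,d(\nu+\beta/j).$$
In the limit, $\mu$ is optimal for $(\mathcal A,F)$. It gives an optimizer of step 3 with $L(F)=\operatorname{val}(\mathcal A,F)$. By Lemma 2.2(ii), in large rounds every optimizer agrees in degrees up to $d$ with a representing measure. So none has smaller $L(F)$. ∎

**Remark 3.4.** Properties 1 and 2 are as in [12]. Property 3 replaces the asymptotic and conditional statements there. It assumes nothing about the dense hierarchy, dual attainment, or the position of $\mathcal A$ in the cone. As in [7, 12, 17], semidefinite programs and ranks are computed exactly. We do not bound the number of rounds.

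## 4. Finite convergence with a fixed objective

### 4.1. Generic atoms on maximal cliques

Fix nonempty sets $S_1,\dots,S_r\subseteq[n]$, with repetitions allowed. Let $\Omega$ be the manifold of tuples $v=(v_1,\dots,v_r)$ of distinct nonnegative unit vectors with $\operatorname{supp}v_i=S_i$. The tensors $\sum\lambda_iv_i^{\otimes m}$ with $v\in\Omega$ and $\lambda>0$ all have the same zero entries.

In this subsection we assume that each $S_i$ is one of their maximal cliques. This includes the dense case $S_i=[n]$. By maximality, every point of $X$ near $v_i$ has support $S_i$.

Let $H$ be a finite-dimensional space of polynomial functions on $X$ that contains $\rho$. Call $v$ *$H$-determinate* if no other measure on $X$ has the same integrals on $H$ as $\sum\lambda_i\delta_{v_i}$. This does not depend on $\lambda>0$: a small multiple of the difference between a competitor and this measure can be added to the measure with any other positive weights.

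**Lemma 4.1.** *For generic $v\in\Omega$, if $v$ is $H$-determinate, then some $G\in H$ vanishes at all $v_i$ and satisfies $G(x)\ge\min_i\|x-v_i\|^2$ on $X$.*

*Proof.* Determinacy can be tested on measures with at most $\dim H+1$ atoms. Hence the determinate tuples without such a $G$ form a semialgebraic set. Suppose that it contains a nonempty open set $O$.

Let $\varphi(x)\in H^*$ be evaluation at $x$, and give $H^*$ a Euclidean norm. For $v\in O$, the vectors $\varphi(v_i)$ are independent and their span $U_v$ contains no other $\varphi(x)$. Otherwise there would be a competing measure.

After shrinking $O$, the map $(\lambda,v)\mapsto\sum\lambda_i\varphi(v_i)$ is injective. By the constant rank theorem it is an immersion on an open set, and its rank does not depend on $\lambda$. Shrinking $O$ again, we may assume that each $d\varphi_{v_i}$ is injective modulo $U_v$. By compactness, each $v\in O$ has a constant $c_v>0$ with
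$$\operatorname{dist}(\varphi(x),U_v)\ge c_v\min_i\|x-v_i\|\qquad(x\in X).\tag{4.1}$$

Fix $v^0\in O$ and put $y^0=\sum\varphi(v_i^0)$. Choose a linear map $\pi:H^*\to\mathbb R^r$ that is injective on $U_{v^0}$ and has first coordinate $y\mapsto y(\rho)$. The set
$$D=\{y\in\operatorname{cone}\varphi(X):\pi y=\pi y^0\}$$
is compact and convex. By determinacy, $y^0$ is an extreme point of $D$.

Call $y\in D$ *farthest* if it maximizes over $D$ the distance from some point $a\in H^*$. As in Straszewicz's theorem, $y^0$ is a limit of farthest points. Otherwise extremality gives $w$ and $\eta>0$ with $\langle w,y\rangle\le\langle w,y^0\rangle-\eta$ for all farthest $y$. This fails for a point farthest from $-\tau w$ when $\tau$ is large.

A farthest point $y$ is extreme in $D$. Write it as a positive combination of independent vectors $\varphi(x)$. There are at most $r$ of them, since otherwise a nonzero combination lies in $\ker\pi$, contradicting extremality. As $y\to y^0$, the corresponding measures converge to $\sum\delta_{v_i^0}$ by determinacy. So there is a farthest point $y=\sum\lambda_i\varphi(v_i)$ with $\lambda>0$, $v\in O$, and $\pi$ injective on $U_v$. If $y$ is farthest from $a$, then
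$$\|z-y\|^2\le2\langle a-y,z-y\rangle\qquad(z\in D).\tag{4.2}$$

Let $w(x)$ be the projection of $\varphi(x)$ onto $\ker\pi$ along $U_v$. The function $G(x)=2\langle a-y,w(x)\rangle$ belongs to $H$ and vanishes at the $v_i$. Since $\lambda>0$, there is $\theta>0$ such that $y+\theta w(x)\in D$ for all $x\in X$. Then (4.2) gives $G(x)\ge\theta\|w(x)\|^2$. By (4.1), a multiple of $G$ has the required properties. This contradicts $v\in O$. ∎

**Theorem 4.2.** *Let $F$ be any polynomial. For generic $v\in\Omega$ and all $\lambda>0$, the following holds with $\mathcal A=\sum\lambda_iv_i^{\otimes m}$. If $\mu=\sum\lambda_i\delta_{v_i}$ is the unique optimal measure of (2.1), then the hierarchy terminates for $(\mathcal A,F)$. In particular, it terminates if $\mu$ is the only representing measure.*

*Proof.* Take $v$ generic in the sense of Lemma 4.1 for both $H_m$ and $H_m+\mathbb RF$. Unique optimality makes $v$ determinate for the second space. The lemma gives $G=\gamma F-P$, and integration against $\mu$ gives $\langle P,\mathcal A\rangle=\gamma\operatorname{val}(\mathcal A,F)$.

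If $\gamma<0$, every representing measure $\nu$ satisfies
$$0\le\int G\,d\nu=\gamma\Big(\int F\,d\nu-\operatorname{val}(\mathcal A,F)\Big)\le0.$$
So $\nu$ is optimal and equals $\mu$. Then $v$ is $H_m$-determinate, and we can choose another $G$ with $\gamma=0$.

We may thus assume $\gamma\ge0$. The sum in (2.3) vanishes on $X$ near each $v_i$, so Lemma 2.4 applies with $Z=X$. ∎

### 4.2. The exact range for a generic objective

**Theorem 4.3.** *Let $\omega\ge1$, and let $d\ge2m+2$ be even.*

1. *Suppose that $\omega\le2$ or $(\omega,m)=(3,2)$. For every completely positive tensor of order $m$ and clique number at most $\omega$, the hierarchy terminates for generic $F\in\mathbb R[x]_d$.*
2. *In every other case there are such a tensor $\mathcal A$ and a nonempty open set $\mathcal U\subset\operatorname{int}\Sigma_d$ with $\xi_t(\mathcal A,F)<\operatorname{val}(\mathcal A,F)$ for all $t$ and all $F\in\mathcal U$.*

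Part 2 is proved in section 5.

*Proof of part 1.* Start with $Z=X$. If $\mathcal A\in\operatorname{ri}C(Z)$, apply Proposition 3.1. Otherwise some $P\in H_m$ is nonnegative and not identically zero on $Z$, with $\langle P,\mathcal A\rangle=0$. We show that $Z'=Z\cap\{P=0\}$ also carries the hierarchy. Since $\dim H_m|_{Z'}<\dim H_m|_Z$, repeating this step proves the claim.

The set $Z'$ supports every representing measure, and $\sum_kL_k(P)=0$ for feasible points. It suffices to prove, for each $k$ and at large levels, that $L_k(P)\ge0$ and that equality gives (C1) or (C2) for $Z_k'$. This is clear if $Z_k$ is finite or $P$ vanishes on $Z_k$. Two cases remain.

*Case 1: $Z_k=K_k\cap W$ for a plane $W$.* Two coordinates $x_i,x_j$ define the nonnegative cone in $W$. Apply the classical description of univariate polynomials nonnegative on a half-line. It shows that $P|_W$ is $\sigma_0+x_ix_j\sigma_1$ or $x_i\sigma_0+x_j\sigma_1$, with sums of squares $\sigma_0,\sigma_1$. By Theorem 2.1, $x_ix_j\in Q_k+I(W)$. So on the unit circle of $W$, the form $P$ is a sum of terms $aq^2$, where $a$ is $1$ or a coordinate. Hence $L_k(P)\ge0$.

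Suppose that equality holds, and choose a term that is not identically zero on the circle. Then $L_k(aq^2)=0$. Cauchy–Schwarz for $(f,g)\mapsto L_k(afg)$ gives $L_k((aq)^2)=0$. Apply Lemma 2.2(ii) to $\psi=(aq)^2+\operatorname{dist}(x,W)^2$. In bounded degrees $L_k$ is a measure on $Z_k$, and $L_k(P)=0$ places it on the finite set $Z_k'$.

*Case 2: $m=2$, $V_k=\{1,2,3\}$ and $Z_k=K_k$.* We first show that $P$ is positive semidefinite on each coordinate plane of $\mathbb R^{V_k}$. Since $\mathcal A_{12}>0$, some $u\in Z$ has $u_1u_2>0$ and $P(u)=0$. Say $u\in K_l$. The set $Z_l$ contains the arc from $\mathbf e_1$ to $\mathbf e_2$, so it is a cell. Its span contains $\mathbf e_1,\mathbf e_2,u$. As $|V_l|\le3$, it therefore contains $\mathbb R^{\operatorname{supp}u}$. On the orthant of this subspace, $P$ is nonnegative and has an interior zero. So $P$ is positive semidefinite on the subspace. The other two planes are treated in the same way.

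Suppose that $P|_{V_k}$ is not positive semidefinite. Its gradient is then nonzero at every zero $b\in K_k$, because otherwise $P|_{V_k}$ is determined by a coordinate plane complementary to $b$. This excludes zeros in the interior and, by the previous paragraph, at the vertices. So each zero lies inside a side. There $P$ restricts to a nonzero square, and its inward derivative is positive. Thus the zeros are finite in number and satisfy (2.3). As in Lemma 2.4, $(P-c\psi)|_{V_k}\in Q_k$, and Lemma 2.2(ii) gives (C2).

Suppose that $P|_{V_k}$ is positive semidefinite, so that $L_k(P)\ge0$. If its rank is at least two, apply Lemma 2.2(ii) to $\psi=P$. Otherwise $P|_{V_k}=\ell^2$. If $K_k\cap\{\ell=0\}$ is a cell, Cauchy–Schwarz gives (C1). If not, we may assume that $\ell$ has nonnegative coefficients, at least two of them positive. From $L_k(\ell)=0$ we get $L_k(x_j)=0$, and then $L_k(x_j^2)=0$, for each positive coefficient. Lemma 2.2(ii), applied to the sum of these squares, gives (C2). ∎

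## 5. Examples

### 5.1. An obstruction to finite convergence

Let $Z\subseteq Y\subseteq X$ be closed. Choose a finite $B\subseteq Z$ for which the restriction map $H_m|_Z\to\mathbb R^B$ is bijective. Let $p_b\in H_m$ be Lagrange forms, and put
$$\mathcal A=\sum_{b\in B}b^{\otimes m}.$$
An entry of $\mathcal A$ is zero exactly when its monomial vanishes on $Z$. Let $d\ge2m+2$ be even. We say that the hierarchy *fails* at $\mathcal A$ if the conclusion of Theorem 4.3(2) holds.

**Lemma 5.1.** *Assume the following.*

(a) *Every measure representing $\mathcal A$ is supported on $Z$.*

(b) *If $P\in H_m$ vanishes on $Z$ and $P|_{V_k}\in Q_k+I(Y\cap K_k)$ for all $k$, then $P$ vanishes on $Y$.*

*Let $h\in\mathbb R[x]_d$ vanish on $Z$. If the hierarchy does not fail at $\mathcal A$, there are $P_j\in H_m$ and points $b^j\in Z$ with $b^j\to b$ $(b\in B)$ such that*
$$P_j|_Z\to0,\qquad\partial_uP_j(b^j)\to\partial_uh(b).\tag{5.1}$$
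*The second limit holds whenever $\operatorname{supp}u\subseteq\operatorname{supp}b$ and, for large $j$, $u\perp b^j$ and $b^j$ lies in some $K_k\subseteq Y$.*

*Proof.* We first show that $\xi_t(\mathcal A,F)=\operatorname{val}(\mathcal A,F)$ gives $P\in H_m$ with
$$P\le F\text{ on }Y,\qquad\langle P,\mathcal A\rangle=\operatorname{val}(\mathcal A,F).\tag{5.2}$$
In (2.2), replace $Q_{k,t}$ by $\widehat Q_k=Q_{k,t}+(I(Y\cap K_k)\cap\mathbb R[x]_{2t})$. By (a), the value is still $\operatorname{val}(\mathcal A,F)$.

The cone $\widehat Q_k$ is closed. To see this, in each term $aq^2$ take $q$ modulo the polynomials for which $aq$ vanishes on $Y\cap K_k$. Integration against a measure with support $Y\cap K_k$ then bounds the Gram matrices of any convergent sequence.

Let $\mathcal D$ be the cone of tensors for which the modified program is feasible. Suppose that $P$ is nonnegative on $\mathcal D$ and zero at $\mathcal A$. By closedness, $P|_{V_k}\in\widehat Q_k$ for all $k$. Hence $P$ vanishes on $B$, on $Z$, and by (b) on $Y$. So it vanishes on $\mathcal D$. This proves $\mathcal A\in\operatorname{ri}\mathcal D$. A supporting form of the modified value function satisfies (5.2).

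Now let $\Phi$ be the sum of the squares of a basis of $I(B)\cap\mathbb R[x]_{d/2}$. This space contains $1-\sum p_b$ and all $(x_i-b_i)p_b$, so the zero set of $\Phi$ is $B$. By Lemma 2.2(i), a nonzero functional in $\Sigma_d^*$ that annihilates $\Phi$ is a measure on $B$. It is therefore positive on $\rho+h$. By compactness, for small $\eta>0$,
$$F_0=\Phi+\eta(\rho+h)\in\operatorname{int}\Sigma_d.$$
By (a), the unique optimal measure for $F_0$ is $\sum_b\delta_b$.

If the hierarchy does not fail, there are $F_j\to F_0$ for which some level is exact. Let $P_j'$ satisfy (5.2) for $F_j$. Optimal measures for $F_j$ converge weakly to $\sum_b\delta_b$, so they have support points $b^j\to b$. With $P_j=P_j'/\eta-\rho$,
$$F_j-P_j'=(F_j-F_0)+\Phi+\eta(h-P_j).$$
The left side is nonnegative on $Y$ and zero at $b^j$. Its derivative at $b^j$ vanishes in each stated direction $u$. Since $\Phi$ and $\nabla\Phi$ vanish on $B$, we obtain $P_j(b^j)\to0$ and the second limit in (5.1). The evaluations at the $b^j$ converge to a basis of $(H_m|_Z)^*$, which gives the first limit. ∎

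**Corollary 5.2.** *Let $Y=X$, and assume (a) and (b). Let $J$ be an open arc of the unit circle of a plane $W$. Suppose that $J$ is a relatively open subset of $Z$, that its points have a common support $S$, and that it contains $m+1$ points of $B$. Suppose also that some $h_0\in I(Z)\cap\mathbb R[x]_m$ and some $u\in\mathbb R^S\cap W^\perp$ satisfy $\partial_uh_0\ne0$ throughout $J$. Then the hierarchy fails at $\mathcal A$.*

*Proof.* Call the points $b_0,\dots,b_m$ and take $h=p_{b_0}h_0$. Assume (5.1). The binary forms $\partial_uP_j|_W$ have degree $m-1$, and their values at $b_1^j,\dots,b_m^j$ tend to zero. So the forms tend to zero. But their values at $b_0^j$ tend to $\partial_uh_0(b_0)\ne0$. ∎

Any $m+1$ points of $J$ impose independent conditions on $H_m$, so $B$ can always be chosen to contain them.

To check (b) we use a standard local obstruction, due to Scheiderer (cf. [18, Example 3.3(b)]).

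(T) *If $f\in Q_k$ and $\nabla f$ both vanish at $b\in K_k$, then $f(x)\ge-O(\|x-b\|^3)$ on the whole unit sphere of $\mathbb R^{V_k}$ near $b$.*

Indeed, write $f=\sigma_0+\sum x_j\sigma_j$ on the sphere. The term $\sigma_0$ and the terms with $b_j>0$ are nonnegative near $b$ and vanish there. Comparing differentials gives $\sigma_j(b)=0$ whenever $b_j=0$. So the remaining terms have order at least three.

### 5.2. Proof of Theorem 4.3(2)

It suffices to treat $(\omega,m)=(3,m)$ for $m\ge4$, and the pairs $(4,2)$ and $(3,3)$.

**Example 5.3** ($\omega=3$, $m\ge4$). Let $n=3$, $V_1=[3]$ and $Y=X$. Write $m=2+\kappa+2q$ with $\kappa\in\{0,1\}$, and put
$$\ell_i=x_3-i(x_1+x_2),\qquad g=\ell_1\cdots\ell_q,\qquad P_0=x_1x_2x_3^\kappa g^2.$$
Let $Z$ be the zero set of $P_0$ in $X$. Then (a) holds, and all entries of $\mathcal A$ are positive.

A form that is nonnegative on $X$ and vanishes on $Z$ is divisible by $x_1x_2x_3^\kappa$ and by each $\ell_i^2$. If it has degree $m$, it equals $cP_0$ with $c\ge0$. Test (T) at $\mathbf e_3$ shows that $P_0\notin Q_1$, so (b) holds. Apply Corollary 5.2 to the open arc $\ell_1=0$, with $u=\nabla\ell_1$ and $h_0=x_1x_2x_3^\kappa g$.

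**Example 5.4** ($\omega=4$, $m=2$). We use the Horn form
$$P_0=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1},$$
with indices modulo five. Laurent and Vargas [15] showed that it has no quadratic module certificate on the simplex. Take $V_1=\{1,2,3,4\}$, $V_2=\{1,3,4,5\}$ and $Y=X$. With $\ell=x_1-x_2+x_3-x_4$,
$$P_0|_{V_1}=\ell^2+4x_1x_4,\qquad P_0|_{V_2}=(x_3-x_4+x_5-x_1)^2+4x_1x_3.$$
Its zero set in $X$ is $Z=J_2\cup J_3\cup J_4\cup J_5$. Here $J_i$ consists of the nonnegative unit vectors supported in $\{i-1,i,i+1\}$ with $x_i=x_{i-1}+x_{i+1}$. The only zero entries of $\mathcal A$ are $\mathcal A_{25}=\mathcal A_{52}$. So $V_1,V_2$ are its maximal cliques, and (a) holds.

Let a quadratic form be nonnegative on $X$ and vanish on $Z$. On each of the four triples it equals $c_i(x_{i-1}-x_i+x_{i+1})^2$. The overlaps force the $c_i$ to agree, so the form equals $cP_0$ on $X$. Test (T) in $K_1$ at $(\mathbf e_2+\mathbf e_3)/\sqrt2$, along $\ell=0$ and $x_1=-x_4$, gives (b). Apply Corollary 5.2 to the interior of $J_2$, with $u=(1,-1,1,0,0)$ and $h_0=x_2\ell$.

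**Example 5.5** ($\omega=3$, $m=3$). Here the obstruction comes from two curves that meet outside the feasible set, as in Plaumann's work [21]. Take $V_1=\{1,2,3\}$, $V_2=\{2,3,4\}$ and $\ell=x_2+x_3-x_1$. Schur's cubic in $x_2,x_3,x_4$,
$$f=\sum_ix_i^3-\sum_{i\ne j}x_i^2x_j+3x_2x_3x_4,$$
is nonnegative on $K_2$. Its zero set $B_0$ consists of the unit multiples of $(1,1,1)$, $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Put
$$J=K_1\cap\{\ell=0\},\qquad Z=J\cup B_0,\qquad Y=J\cup K_2.$$
Let $B$ consist of $B_0$ and four points of $J$. This is an admissible choice, since products of $\ell$ with quadrics separate the points of $B_0$. The maximal cliques of $\mathcal A$ are $V_1,V_2$.

The form $x_1\ell^2$ is nonnegative on $X$ with zero set $Y$. The form $f-x_1(x_2-x_3)^2$ restricts to $\ell(x_2-x_3)^2$ on $V_1$, so it is nonnegative on $Y$ with zero set $Z$. Integrating these two forms in turn proves (a).

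For a polynomial $P$, let $TP\in\mathbb R^9$ list, for each $b\in B_0$, the value $P(b)$ and the derivatives along an orthonormal basis of $\mathbb R^{\operatorname{supp}b}\cap b^\perp$. Suppose that $P$ is a cubic form with $TP=0$. The conditions on the three sides give
$$P|_{V_2}=\sum_{i<j}(x_i-x_j)^2(a_ix_i+a_jx_j)-\sum_ia_ix_i^3+\gamma x_2x_3x_4.$$
The gradient at $(1,1,1)$ then gives $\gamma=3a_i$ for each $i$. Hence $P|_{V_2}=cf$.

Let $P$ be as in (b), so that $P|_{V_2}=cf$. On $Y\cap K_1$, write $P$ as a sum of terms $aq^2$, where $a$ is $1$ or a coordinate. Each $q$ vanishes on $J$, hence on its great circle. That circle contains
$$w=(0,1,-1,0)/\sqrt2.$$
On the side $x_1=0$, the identity extends to the whole circle. So $c(x_2+x_3)(x_2-x_3)^2$ has a double zero at $w$ along this circle. This forces $c=0$ and proves (b).

Since $f(w)=0$, there is a linear functional $\Lambda$ with $P(w)=\Lambda(TP)$ for all cubic forms $P$. The cubic $x_2x_3(x_2-x_3)$ vanishes on $B_0$ but not at $w$. So $\Lambda$ has a nonzero coefficient on some derivative $\partial_uP(b)$.

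Take $h=\ell\,p_b^2\,u^Tx$. It has degree at most $8$ and vanishes on $Z$. The only nonzero coordinate of $Th$ is $\partial_uh(b)$, so $\Lambda(Th)\ne0$. The points of $B_0$ are isolated in $Z$. Hence (5.1) would give both $P_j(w)\to0$ and $P_j(w)=\Lambda(TP_j)\to\Lambda(Th)$. So the hierarchy fails at $\mathcal A$.

This completes the proof of Theorem 4.3. ∎

### 5.3. Comparison with the dense hierarchy

The converse of the finite convergence statement in [12] is false.

**Example 5.6.** In the notation of Example 5.4, let
$$Z=J_2\cup J_3\cup\big\{(\mathbf e_4+\mathbf e_5)/\sqrt2,\ (\mathbf e_5+\mathbf e_1)/\sqrt2\big\}.$$
The matrix $\mathcal A$ has maximal cliques $\{1,2,3\},\{2,3,4\},\{4,5\},\{1,5\}$. By Theorem 4.3, the ideal-sparse hierarchy terminates for generic $F$.

Now apply section 5.1 to the dense hierarchy, with $Y=X$. Condition (a) holds because representing measures live on the four cliques, where $P_0$ is a square with zero set $Z$. A form as in (b) agrees with some $cP_0$, $c\ge0$, on these cliques. So
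$$P=cP_0+a_1x_1x_4+a_2x_2x_5+a_3x_3x_5,\qquad a_1=\partial_1P(\mathbf e_4+\mathbf e_5)\ge0.$$
Setting $x_5=0$ gives $c\ell^2+(4c+a_1)x_1x_4$. Test (T) as in Example 5.4 forces $c=a_1=0$. Test (T) at $\mathbf e_1$ then forces $a_2=a_3=0$, so (b) holds.

Corollary 5.2 applies with the same arc, $u$ and $h_0$ as before. On an open set of objectives, the dense hierarchy is therefore inexact at every level while the ideal-sparse one terminates.

## 6. Conclusions

With an interpolated objective, the ideal-sparse relaxations decompose every completely positive tensor in finitely many steps. A generic fixed objective of even degree at least $2m+2$ gives the same guarantee only for clique number at most two and for matrices of clique number three. For larger cliques, a fixed objective still recovers generic atoms on maximal cliques whenever the moment problem identifies them.

Three questions remain. The first is to bound the number of rounds of Algorithm 3.2 for rational tensors, and to find a version that tolerates approximate solutions. The second is whether Theorem 4.2 extends to atoms whose supports are not maximal cliques. The third is whether Theorem 4.3 holds for the degrees $m<d<2m+2$.
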